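# A Depth Hierarchy for ManifoldNet Classifiers on Large Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—A ManifoldNet classifier passes a manifold-valued image through layers of weighted Fréchet means (wFM). An invariant layer then records the distance from each channel to the mean of all channels. Its inventors conjectured that stacked wFM layers do not collapse when the curvature is non-constant. In this paper we ask whether an extra layer gives the classifier information that no amount of width can replace. For exact wFM layers without intermediate non-linearities, we prove that on large positive definite matrices it does, at every depth. For each $L\ge1$ there is one network with $L+1$ layers that, for all large $n$, separates two three-pixel images in a fixed ball of $\mathrm{SPD}(n)$ by at least $n^{-C}$. Every network with $L$ layers, whatever its width and weights, separates the same images by at most $n^{-cn}$. Here $c,C>0$ depend only on $L$. The same holds on $\mathbf{SO}(2n)$ and $\mathbf{Gr}(n,2n)$. No such gap occurs in small balls of spheres, hyperbolic spaces or Euclidean spaces. The proof counts the trace invariants visible at depth $L$ and shows that, for $L\ge2$, their growth is described by a tower of exactly $L$ exponentials.

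**Index Terms**—Weighted Fréchet mean, depth hierarchy, separating power, free Lie algebra, intermediate growth

## 1 Introduction

Images whose pixels lie on a Riemannian manifold are common in computer vision and medical imaging. The ManifoldNet of Chakraborty, Bouza, Manton and Vemuri [1] processes such images by replacing the weighted sums of a convolutional network with weighted Fréchet means. Since stacked weighted sums collapse to a single sum, one would like to know what stacking achieves here. It is useful to distinguish two questions: (i) can a shallow network reproduce the *manifold-valued map* computed by a deep one, and (ii) can a shallow network *tell apart the same images*? In this paper we consider the second question. It is the relevant one for classification, because the invariant layer is followed by ordinary fully connected (FC) layers. These can make up for computing the wrong map, but not for losing information.

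In [1], the authors state that the ManifoldNet collapses to one layer in constant curvature (Theorem 2 there). They conjecture, with numerical support, that it does not collapse otherwise (Conjecture 1). In [2], the same invariant layer is used after tangent space convolutions, and these convolutions are shown to collapse when they share an anchor point. The expansion of the Fréchet mean in [3] shows that curvature makes iterated means non-associative at third order. Limits on depth for congruence-based networks on $\mathrm{SPD}(n)$, which use no wFM layers, are given in [4]. None of these results settles (ii). In particular, non-associativity is already present on spheres, where we will see that one-layer networks lose no information.

Depth has been studied extensively for Euclidean networks. Exponential separations for ReLU networks appear in [5], [6], and in [7] for all adjacent depths. These are trade-offs between depth and width. Question (ii) has been studied for geometric graph networks in [8], where depth enlarges the receptive field. For finite groups and pointwise activations, it is shown in [9] that separating power stabilizes as a fixed layer is repeated. In our setting the width is unlimited and every node already sees the whole image. We are not aware of an earlier depth hierarchy for the separating power of wFM networks.

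Our proof borrows three ideas. Measuring subexponential growth by iterated exponentials is due to Petrogradsky [10], [11], who used this scale for solvable and polynilpotent Lie algebras. Deducing exponential instability from a shortage of independent measurements is familiar from inverse problems [12]. Matching moments with Chebyshev polynomials is a standard source of hard instances, see for example [13].

The contributions of this work are the following.

- (i) We determine the height of the tower of exponentials that describes the invariants seen by $L\ge2$ wFM layers on three matrix-valued pixels (Theorem 2).
- (ii) We deduce a superexponential gap between depths $L$ and $L+1$, for every $L\ge1$, on $\mathrm{SPD}(n)$, $\mathbf{SO}(2n)$ and $\mathbf{Gr}(n,2n)$ with $n$ large in terms of $L$ (Theorem 1 and Corollary 2).
- (iii) We show that three pixels are needed, that finite depth suffices locally for each fixed $n$, and that no such gap occurs in small balls of constant curvature (Section 3).

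## 2 Separating Power of the ManifoldNet

In this section we state the main theorem (Section 2.1) and translate networks into non-commutative power series (Section 2.2). We then count the resulting invariants from above (Section 2.3) and from below (Section 2.4).

### 2.1 The Classifier and the Main Theorem

For weights $w_i\ge0$ with sum one, the wFM of points $Y_i\in\mathcal M$ is the minimizer of $Z\mapsto\sum_iw_id^2(Y_i,Z)$. On $\mathrm{SPD}(n)$ we use, as in [1], the distance $d(Z,Y)=\|\log(Z^{-1/2}YZ^{-1/2})\|_F$. The wFM is then the unique solution of

$$\sum_iw_i\log(Z^{-1/2}Y_iZ^{-1/2})=0,\tag{1}$$

and it lies in every ball containing the $Y_i$ [14], [15]. On a complete manifold with curvature at most $\kappa$, suppose the $Y_i$ lie in a ball of radius less than $\frac12\min(r_{\rm inj},\pi/\sqrt\kappa)$. Then the wFM is unique, lies in that ball, and is the only critical point there [15].

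**Definition 1 (Network).** *A network of depth $L$ has finite layers $0,\dots,L$. Layer $0$ consists of the pixels of an image $X\in\mathcal M^N$. Each later node is a wFM of the preceding layer, with weights independent of $X$. If $Z_1,\dots,Z_J$ are the nodes of layer $L$ and $M_u$ is their unweighted mean, the outputs are $o_i(X)=d(M_u,Z_i)$.*

This covers all kernel sizes and numbers of channels in [1], and the $o_i$ are the inputs of the FC layers. Conversely, every such network is a ManifoldNet whose first kernels cover the image and whose later kernels mix channels. Allowing zero weights only strengthens our lower bound.

**Definition 2 (Separation).** *$\Delta_L(X,X')$ is the supremum of $|o_i(X)-o_i(X')|$ over all networks of depth $L$ and all their outputs.*

Since a layer can copy its input, $\Delta_L$ is non-decreasing in $L$.

**Theorem 1.** *For every $L\ge1$ there are constants $c,C>0$ and a network of depth $L+1$ on three pixels, with strictly positive weights, that has the following property. For all sufficiently large $n$ there are $X,X'\in\mathrm{SPD}(n)^3$, with all pixels within distance $1/4$ of the identity, such that*

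$$|o_1(X)-o_1(X')|\ge n^{-C}\qquad\text{and}\qquad\Delta_L(X,X')\le n^{-cn}.$$

*What About the FC Layers?* Suppose a classifier of depth $L$ gives $X$ and $X'$ scores that differ by one. Its FC part must then have Lipschitz constant at least $n^{cn}$ with respect to the maximum norm. At depth $L+1$, one affine unit of slope at most $n^C$ suffices.

### 2.2 wFM as an Operation on Formal Series

We work with real formal series in two non-commuting letters $a,b$, graded by word length. We write $y^{(k)}$ for the component of $y$ of degree $k$, and $\mathcal A^k$ for the space of all homogeneous polynomials of degree $k$. The letters act on series by $a\triangleright v=[a,v]$ and $b\triangleright v=[b,v]$. This extends to an algebra action $u\triangleright v$, with $y\triangleright v=[y,v]$ whenever $y$ is a Lie series.

Put $\ell(z,y)=\log(e^{-z/2}e^ye^{-z/2})$. By the Baker–Campbell–Hausdorff theorem [16], this is a Lie series. Inverting the product gives $\ell(-z,-y)=-\ell(z,y)$. Hence

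$$\psi(z,y):=z+\ell(z,y)=y+(\text{terms of order at least }3),\qquad\psi(z,0)=0.$$

The formula for the derivative of the exponential gives

$$\ell(z,y)=y-\varphi(\mathrm{ad}\,y)\,z+O(z^2),\qquad\varphi(x)=\frac x2\coth\frac x2=\sum_{j\ge0}\varphi_jx^{2j}.\tag{2}$$

Here $\varphi_j=B_{2j}/(2j)!$, with $B_{2j}$ the Bernoulli numbers, so every $\varphi_j$ is non-zero.

Let $y_i$ be series without constant term, and let $w_i$ be *real* weights with sum one. Their *formal mean* is the solution $z$, without constant term, of

$$\sum_iw_i\,\ell(z,y_i)=0,\qquad\text{equivalently}\qquad z=\sum_iw_i\,\psi(z,y_i).\tag{3}$$

The second form determines $z$ degree by degree. Each coefficient of $z$ is a polynomial in the weights and in the coefficients of the $y_i$. If the $y_i$ are Lie series with only odd-degree components, then so is $z$. Let $\mathcal F_0=\{0,a,b\}$, and let $\mathcal F_{L+1}\supseteq\mathcal F_L$ be the set of formal means of elements of $\mathcal F_L$.

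For $p\in\mathcal A^k$, let $\operatorname{tr}p$ be the function $(A,B)\mapsto\operatorname{tr}p(A,B)$ on pairs of real symmetric matrices of any common size. These functions form a finite-dimensional space $\mathcal T^k$. The trace of a series is taken degree by degree.

**Definition 3 (Visible invariants).** *$U_L(m)\subseteq\mathcal T^1\oplus\dots\oplus\mathcal T^m$ is the span of the truncations at degree $m$ of the series $\operatorname{tr}\ell(z,y)^2$ with $z\in\mathcal F_{L+1}$ and $y\in\mathcal F_L$. For $\eta>0$ we put*

$$G_L(\eta)=\sup_m\ e^{-\eta m}\dim U_L(m).$$

Running a network of depth $L$ on $(0,a,b)$ with formal means attaches such a series $\Psi=\sum_k\Psi_k$ to each of its outputs. Only even $k$ occur. The following proposition, proved in appendix (a), relates these series to actual outputs.

**Proposition 1.** *Let $L\ge1$.*

*(a) There is an $R$, depending only on $L$, such that the following holds for every output $o$ of every network of depth at most $L$. If $A,B$ are symmetric $\nu\times\nu$ matrices of operator norm at most one and $|t|<1/R$, then*

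$$o(I,e^{tA},e^{tB})^2=\sum_kt^k\Psi_k(A,B),\qquad|\Psi_k(A,B)|\le\nu R^k.$$

*(b) $U_L(m)$ is spanned by the truncated series of networks of depth $L$ with strictly positive weights.*

We write $\exp^{(L)}$ for the $L$-fold iterated exponential.

**Theorem 2.** *For each $L\ge1$ and all sufficiently small $\eta$, we have $G_L(\eta)\le\exp^{(L)}(\eta^{-4})$. If $L\ge2$, we also have $G_L(\eta)\ge\exp^{(L)}(c_L/\eta)$, with $c_L>0$.*

### 2.3 A Layer Adds at Most One Exponential

The upper bound holds because a mean depends on its inputs only through their moments.

*Proof of the upper bound in Theorem 2.* Consider the functions on $\mathcal F_L$ obtained by multiplying coefficients of words of total length at most $m$, the empty product included. Let $\mathcal P_L(m)$ be their span. Choose functions $f_0=1,f_1,f_2,\dots$ and integers $0=k_0<k_1\le k_2\le\cdots$ such that $\{f_i:k_i\le m\}$ is a basis of $\mathcal P_L(m)$ for every $m$. For $0<t<1$ put

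$$H_L(t)=\sum_it^{k_i}=(1-t)\sum_mt^m\dim\mathcal P_L(m).$$

Let $z$ be the formal mean of $y_j\in\mathcal F_L$ with weights $w_j$, and put $\mu_i=\sum_jw_jf_i(y_j)$, so that $\mu_0=1$. Give $\mu_i$ degree $k_i$. We claim that the coefficient in $z$ of a word of length $k$ is a fixed polynomial in $\mu_1,\mu_2,\dots$ of degree at most $k$.

Indeed, the coefficient of that word in $\psi(z,y)$ is a linear combination of products $g(z)f(y)$. Here $f\in\mathcal P_L(k-h)$ for some $h$, and $g$ is a product of coefficients of words of total length $h$, each shorter than $k$. Averaging over the $y_j$ in (3) and using induction on $k$ proves the claim.

Thus $\dim\mathcal P_{L+1}(m)$ is at most the number of monomials in $\mu_1,\mu_2,\dots$ of degree at most $m$. It follows that

$$H_{L+1}(t)\le\prod_{i\ge1}\frac1{1-t^{k_i}}\le\exp\frac{H_L(t)}{1-t}.\tag{4}$$

On $\mathcal F_0$, a basis consists of $1$ and the coefficients of $a$ and $b$. The first inequality therefore gives $H_1(t)\le(1-t)^{-2}$. With $t=e^{-\eta}$, induction gives $H_{L+1}(t)\le\exp^{(L)}(C_L\eta^{-3})$ for $L\ge1$ and small $\eta$.

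Now let the $f_i$ be the basis at level $L+1$. For $z,y\in\mathcal F_{L+1}$, the truncation of $\ell(z,y)^2$ at degree $m$ has the form $\sum_{k_i+k_j\le m}f_i(z)f_j(y)p_{ij}$, with fixed polynomials $p_{ij}$. Hence $t^m\dim U_L(m)\le H_{L+1}(t)^2$, which is at most $\exp^{(L)}(\eta^{-4})$ for small $\eta$. □

*Take-Home Message.* At any fixed depth and unlimited width, the number of independent visible invariants grows subexponentially with the degree.

### 2.4 A Layer Adds at Least One Exponential

The derivative of a mean involves the inverse of an averaged Hessian. We will show that expanding this inverse produces enough independent terms to match (4).

*A Graded Model.* Put $\mathcal Y_1=\{\alpha a+\beta b:\alpha,\beta\in\mathbf R\}$, and let $\mathcal Y_{L+1}\supseteq\mathcal Y_L$ be the set of formal means of elements of $\mathcal Y_L$. For $k\ge1$ define

$$\begin{aligned}V_L^k&=\operatorname{span}\{y^{(k)}:y\in\mathcal Y_L\},\\ \Theta_L^k&=\operatorname{span}\{\varphi(y)^{(k)}:y\in\mathcal Y_L\},\\ W_L^k&=\operatorname{span}\{\operatorname{tr}(\ell(z,y)^2)^{(k)}:z\in\mathcal Y_{L+1},\ y\in\mathcal Y_L\}.\end{aligned}$$

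The dilation $\delta_s$, which multiplies degree $k$ by $s^k$, commutes with formal means and so preserves $\mathcal Y_L$. In particular $-y=\delta_{-1}y$ lies in $\mathcal Y_L$ whenever $y$ does.

Call a series *reversible* if it is unchanged when all words are reversed. Lie polynomials of odd degree are reversible. Hence $\Theta_L^k$ consists of reversible polynomials, and it vanishes for odd $k$. We will repeatedly use the fact that the span of the values of a polynomial map contains its coefficients.

**Proposition 2.** *For $L\ge1$, $\dim W_L^m\le\dim U_L(m)$.*

*Proof.* For $s\ne0$, let $y_s\in\delta_s\mathcal F_1$ be the mean of $0,sa,sb$ with weights $1-(\alpha+\beta)/s,\ \alpha/s,\ \beta/s$. It solves

$$z=\alpha\,\psi(z,sa)/s+\beta\,\psi(z,sb)/s.$$

Since $\psi(z,0)=0$, its coefficients are polynomials in $s$. At $s=0$ the equation becomes $z=\psi_1(z,\alpha a+\beta b)$, where $\psi_1$ is the part of $\psi$ linear in the second argument. From $\psi(z,sz)=sz$ we get $\psi_1(z,z)=z$, so the unique solution is $\alpha a+\beta b$.

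By induction, every element of $\mathcal Y_L$ is a coefficientwise limit, as $s\to0$, of elements of $\delta_s\mathcal F_L$. Linear independence is an open condition, and $\delta_s$ multiplies $\mathcal T^m$ by a non-zero scalar. So the degree-$m$ components of elements of $U_L(m)$ span a space of dimension at least $\dim W_L^m$. □

*Inverting the Hessian.* The next proposition is the source of the new invariants.

**Proposition 3.** *Let $L\ge1$, $\theta\in\Theta_L^k$, $v\in V_L^p$, $v'\in V_L^{p'}$ and $j\ge0$. Then*

$$\theta^j\triangleright v\in V_{L+1}^{jk+p},\qquad\operatorname{tr}\big(v'(\theta^j\triangleright v)\big)\in W_L^{jk+p+p'}.$$

*Proof.* By linearity, assume $v=y^{(p)}$ and $v'=y'^{(p')}$ with $y,y'\in\mathcal Y_L$. We compute modulo degrees above $jk+p+p'$. Linear combinations of dilations isolate homogeneous components. Hence there are $y_i\in\mathcal Y_L$ and reals $\tau_i$ with $\sum_i\tau_i(\varphi(y_i)-1)\equiv\theta$.

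Let $z\in\mathcal Y_{L+1}$ be the mean with weight $s\tau_i/2$ on each of $y_i$ and $-y_i$, weight $\varepsilon$ on $y$, and the remaining weight on $0$. At $\varepsilon=0$ we have $z=0$. Differentiating (3) in $\varepsilon$ at that point and using (2) gives

$$(1+s\theta)\triangleright\dot z\equiv y,\qquad\text{so}\qquad\dot z\equiv\sum_{i\ge0}(-s)^i\,\theta^i\triangleright y.$$

The coefficient of $\varepsilon s^j$ in $z^{(jk+p)}$ is therefore $\pm\theta^j\triangleright v$. This proves the first claim.

Since $\operatorname{tr}(y'[y',x])=0$ for every $x$, equation (2) also gives

$$\partial_\varepsilon\operatorname{tr}\ell(z,y')^2\big|_{\varepsilon=0}=-2\operatorname{tr}(y'\dot z).$$

Replace $y,y'$ by $\delta_\sigma y,\delta_{\sigma'}y'$ and extract the coefficient of $s^j\sigma^p\sigma'^{p'}$. This proves the second claim. □

Put $b_q=a^q\triangleright b$. Since $a^2\in\Theta_1^2$, Proposition 3 shows that $b_q\in V_L^{q+1}$ for all even $q$ and all $L\ge2$.

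*Does the Trace Lose These Terms?* It does not, if they are tested against a long enough commutator.

**Proposition 4.** *Let $h\ge2$ be even, let $u\in\mathcal A^h$ be reversible and non-zero, and put $q=h+2$. Then $\operatorname{tr}\big(b_q(u\triangleright b_q)\big)\ne0$. In particular $u\triangleright b_q\neq0$.*

*Proof.* Take symmetric matrices $P,Q$, a vector $x$ and scalars $\xi,\varepsilon$. Put $S=I+\xi P$ and

$$E(x)=\begin{pmatrix}0&x^T\\x&0\end{pmatrix},\qquad A=\begin{pmatrix}0&0\\0&S\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\0&Q\end{pmatrix}+\varepsilon E(x).$$

A commutator with $\mathrm{diag}(0,S)$ or $\mathrm{diag}(0,Q)$ multiplies the lower left vector by $S$ or $Q$, and exchanges symmetric with skew-symmetric matrices. As $q$ is even,

$$b_q(A,B)=\varepsilon E(S^qx)+\xi^q\,\mathrm{diag}\big(0,(\mathrm{ad}\,P)^qQ\big).$$

As $h$ is also even, the trace in question, evaluated at $(A,B)$, is congruent modulo $\xi^q$ and $\varepsilon^3$ to

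$$2\varepsilon^2\,x^TS^q\,u(S,Q)\,S^qx.$$

Suppose the trace vanishes identically. The matrix $u(S,Q)$ is symmetric and $S$ is invertible modulo $\xi^q$, so $u(I+\xi P,Q)\equiv0$ modulo $\xi^q$. Its degree in $\xi$ is at most $h<q$, so it is zero. Hence $u$ vanishes on all pairs of symmetric matrices.

Given a word of length $h$, label the edges of the path $0,1,\dots,h$ by its letters. Evaluate $u$ on the adjacency matrices of the $a$-edges and of the $b$-edges. The $(0,h)$ entry of the result is the coefficient of that word in $u$. Thus $u=0$, a contradiction. □

Let $L\ge2$, $D=\dim\Theta_L^k\ge1$ and $j\ge1$. Multiplication identifies $(\mathcal A^k)^{\otimes j}$ with $\mathcal A^{jk}$. So the powers $\theta^j$, for $\theta\in\Theta_L^k$, span a copy of the $j$th symmetric power of $\Theta_L^k$. This span consists of reversible polynomials of even degree $jk$. Propositions 3 and 4, with $v=v'=b_{jk+2}$, give

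$$\min\big(\dim V_{L+1}^{2jk+3},\ \dim W_L^{3jk+6}\big)\ \ge\ \binom{D+j-1}{j}\ \ge\ (D/j)^j.\tag{5}$$

*From Means Back to Hessians.* To iterate (5) we need to pass from $V$ to $\Theta$, and we need a starting point.

**Proposition 5.** *(a) For $L\ge2$, $\dim\Theta_L^{k+1}\ge\dim V_L^k$. (b) For even $k\ge2$, $\dim\Theta_2^k$ is at least the number of partitions of $k$ into odd parts.*

*Proof.* Let $\mathfrak g$ be the free Lie algebra on $a,b$. By the Poincaré–Birkhoff–Witt theorem [16], symmetrization is a linear isomorphism from the commutative algebra $\mathrm{Sym}(\mathfrak g)$ onto the non-commutative polynomials. It preserves degrees in $a,b$ and sends $y^j$ to $y^j$. We may therefore compute $\varphi(y)$, degree by degree, in $\mathrm{Sym}(\mathfrak g)$.

(a) Let $\alpha(y)$ be the coefficient of $a$ in $y$. Project $\varphi(y)^{(k+1)}$ to $\mathrm{Sym}^2(\mathfrak g)$ and apply the derivation induced by $\alpha$. The result is $2\varphi_1\alpha(y)y^{(k)}$, so it suffices to show that these vectors span $V_L^k$.

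Suppose a linear functional $\lambda$ annihilates them all, while $\lambda(y_0^{(k)})\ne0$ for some $y_0\in\mathcal Y_L$. Both $y_0$ and $a$ are means of one finite list of elements of $\mathcal Y_{L-1}$. Interpolating linearly between the two weight vectors gives a curve $y$ in $\mathcal Y_L$. Along it, $\alpha(y)$ and $\lambda(y^{(k)})$ are non-zero polynomials whose product is zero, which is impossible.

(b) Let $\pi$ project $\mathfrak g$ onto its part containing exactly one letter $b$. That part has basis $b_0,b_1,\dots$. Take reals $s_i$ for $0\le i<k/2$, with $s_0\ne0$. Since all $\varphi_j$ are non-zero, we can choose reals $\tau_r,\alpha_r$ so that $\theta(x)=\sum_r\tau_r(\varphi(\alpha_rx)-1)$ satisfies

$$\frac{s_0}{1+\theta(x)}\equiv\sum_is_ix^{2i}\pmod{x^k}.$$

Let $y\in\mathcal Y_2$ be the mean with weight $\tau_r/2$ on each of $\pm\alpha_ra$, weight $1$ on $s_0b$, and the remaining weight on $0$. It vanishes when $b=0$. By (2), the part of (3) linear in $b$ reads $(1+\theta(a))\triangleright\pi y=s_0b$. Thus $\pi y=\sum_is_ib_{2i}$ up to degree $k$.

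Apply the algebra homomorphism induced by $\pi$. The image of $\Theta_2^k$ contains the degree-$k$ component of $\sum_j\varphi_j(\sum_is_ib_{2i})^{2j}$, and hence all its coefficients as a polynomial in the $s_i$. Since $b_{2i}$ has degree $2i+1$, every monomial of degree $k$ in the $b_{2i}$ has an even number of factors. Each one therefore occurs, up to a non-zero factor, among these coefficients. These monomials are independent and correspond to the partitions of $k$ into odd parts. □

*Proof of the lower bound in Theorem 2.* We show by induction on $L\ge2$ that, for some $c>0$ and all small $\eta$, there is a $k$ with

$$x:=e^{-\eta k}\dim\Theta_L^k\ \ge\ \exp^{(L-1)}(c/\eta).\tag{6}$$

For $L=2$, put $r=\lfloor1/(4\eta)\rfloor$. The set $\{1,3,\dots,2r-1\}$ has $2^{r-1}-1$ non-empty subsets of even size, and their sums are at most $r^2$. By Proposition 5(b), some $k\le r^2$ gives $x\ge e^{-r/4}(2^{r-1}-1)/r^2$. Since $\log2>1/4$, this proves (6).

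Assume (6) at level $L$, and take $j=\lfloor x/e\rfloor\ge1$ in (5). Then

$$e^{-\eta jk}(D/j)^j=(x/j)^j\ge e^{x/e-1}.$$

Since $jk\ge2$, both $2jk+4$ and $3jk+6$ are at most $6jk$. Put $\eta'=\eta/6$. Propositions 5(a) and 2 now show that both

$$e^{-\eta'(2jk+4)}\dim\Theta_{L+1}^{2jk+4}\qquad\text{and}\qquad G_L(\eta')$$

are at least $e^{x/e-1}$. For a suitable $c'>0$ and small $\eta'$, this is at least $\exp^{(L)}(c'/\eta')$. We obtain (6) at level $L+1$ and the lower bound at level $L$. □

*Take-Home Message.* For small $\eta$ we have $G_{L+1}(\eta)\ge\exp^{(L)}(e^{c_{L+1}/\eta})>G_L(\eta)$. Hence, for every $L\ge1$, there is a degree $m$ with

$$U_L(m)\subsetneq U_{L+1}(m).\tag{7}$$

## 3 Depth on Specific Manifolds

We now turn the missing invariant in (7) into a pair of images, and then compare with constant curvature.

### 3.1 Non-Positive Curvature: $\mathcal M=\mathrm{SPD}(n)$

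Our images will be block diagonal, with blocks that are rescaled copies of a few fixed matrices. The scales come from the following proposition, proved in appendix (b).

**Proposition 6.** *Let $1\le k\le K$ and $|\sigma|\le\frac12K^{-2k}$. There are $x_1,\dots,x_K,x_1',\dots,x_K'\in(-1,1)$ such that, for $1\le p\le K$, the sum $\sum_j(x_j'^p-x_j^p)$ equals $\sigma$ if $p=k$ and $0$ otherwise.*

*Proof of Theorem 1.* Take $m$ as in (7), and a linear functional $\lambda$ on $\mathcal T^1\oplus\dots\oplus\mathcal T^m$ that vanishes on $U_L(m)$ but not on $U_{L+1}(m)$. By Proposition 1(b), some network of depth $L+1$ with strictly positive weights has an output, which we call $o_1$, whose series $\Phi$ satisfies $\lambda(\Phi)\neq0$. This network does not depend on $n$.

Evaluations span the dual of a finite-dimensional space of functions. We can therefore write

$$\lambda(\Psi)=\sum_{i=1}^rc_i\,\Psi_{k_i}(A_i,B_i),\qquad1\le k_i\le m.$$

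After rescaling the matrices and then $\lambda$, we may assume that $\|A_i\|_F$, $\|B_i\|_F$ and $|c_i|$ are at most one. Let $\nu$ be the sum of the sizes of the $A_i$. All these data depend only on $L$.

For large $n$ put $K=\lfloor n/\nu\rfloor$ and $\sigma=\frac12K^{-3m}$. For each $i$, apply Proposition 6 with degree $k_i$ and value $\sigma c_iK^{k_i}$, obtaining numbers $x_{ij}$ and $x_{ij}'$. Define

$$A=\bigoplus_{i,j}\frac{x_{ij}}KA_i,\qquad B=\bigoplus_{i,j}\frac{x_{ij}}KB_i,\qquad X=(I,e^A,e^B),$$

where $A$ and $B$ are padded with zeros to size $n$. Define $X'$ in the same way from the $x_{ij}'$. All pixels are within distance $\sqrt{r/K}\le1/4$ of $I$.

By (1), means of block diagonal matrices are computed block by block, and squared distances add over blocks. Let $o$ be any output of any network of depth at most $L+1$, with series $\Psi$. For $K\ge2R$, Proposition 1(a) gives

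$$o(X')^2-o(X)^2=\sum_i\sum_{k\ge1}K^{-k}\,\Psi_k(A_i,B_i)\sum_j\big(x_{ij}'^k-x_{ij}^k\big).$$

The terms with $k\le K$ add up to exactly $\sigma\lambda(\Psi)$. The remaining terms contribute at most $2K\nu\sum_{k>K}(R/K)^k$ in absolute value. For large $K$, uniformly over all these networks, we get

$$\big|o(X')^2-o(X)^2-\sigma\lambda(\Psi)\big|\le K^{-K/2}.\tag{8}$$

At depth $L$ we have $\lambda(\Psi)=0$. Since $|s-s'|\le|s^2-s'^2|^{1/2}$ for $s,s'\ge0$, it follows that $\Delta_L(X,X')\le K^{-K/4}$.

All nodes stay in the ball of radius $1/4$ about $I$, so $o_1(X)+o_1(X')\le1$. Then (8) gives

$$|o_1(X)-o_1(X')|\ge\tfrac12|\lambda(\Phi)|K^{-3m}-K^{-K/2}.$$

Since $K=\lfloor n/\nu\rfloor$, both claims follow. □

If we bound the eigenvalues instead of the Riemannian diameter, the deep network attains a constant margin.

**Corollary 1.** *For the network of Theorem 1 there is a $c'>0$ with the following property. For all large $n$ there are $X,X'\in\mathrm{SPD}(n)^3$, with all eigenvalues in $[e^{-1/4},e^{1/4}]$, such that $|o_1(X)-o_1(X')|\ge1$ and $\Delta_L(X,X')\le\exp(-n^{c'})$.*

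*Proof.* Take the largest $h$ with $h\lceil h^{2C}\rceil\le n$, and the images of size $h$ from Theorem 1. Repeat each pixel $p=\lceil h^{2C}\rceil$ times along the diagonal and pad with an identity block. This multiplies every output by $\sqrt p$. □

*Can the Hypotheses Be Weakened?* Two pixels are not enough. All nodes then lie on one geodesic, and every output is a fixed multiple of $d(X_1,X_2)$. The gap also relies on growing matrix size, as we show next.

**Proposition 7.** *For every $n$ and $N$ there is an $L_0$ with the following property. Each output $o$ of each network on $\mathrm{SPD}(n)^N$ has a constant $C_o$ such that $|o(X)-o(X')|\le C_o\Delta_{L_0}(X,X')^{1/2}$ whenever all pixels are within $1/4$ of $I$.*

*Proof.* Use the entries of the logarithms of the pixels as coordinates, and take a compact cube containing the pairs $(X,X')$ in question. By the implicit function theorem, each function $o(X)^2-o(X')^2$ is real analytic. By Frisch's theorem [17], the ring of germs of real analytic functions along a compact cube is Noetherian. The ideal generated by all these functions is therefore generated by finitely many of them.

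Let $L_0$ be the largest depth among these generators. On the pairs in question, each generator is at most $\Delta_{L_0}(X,X')$ in absolute value. Every $o(X)^2-o(X')^2$ is a combination of the generators with bounded coefficients. Taking square roots proves the claim. □

### 3.2 Non-Negative Curvature: $\mathcal M=\mathbf{SO}(2n)$ and $\mathbf{Gr}(n,2n)$

We give $\mathbf{SO}(2n)$ the Frobenius metric and $\mathbf{Gr}(n,2n)$ the principal angle metric. Their curvatures and injectivity radii are bounded uniformly in $n$, and the uniqueness theorem of Section 2.1 applies to balls of radius $1/4$.

**Corollary 2.** *Theorem 1 holds, with different constants, for images in a ball of radius $1/4$ in $\mathbf{SO}(2n)$ or $\mathbf{Gr}(n,2n)$.*

*Proof.* The symmetric unitary matrices form the fixed set $\Lambda_n$ of an isometry of $\mathbf U(n)\subset\mathbf{SO}(2n)$, so $\Lambda_n$ is totally geodesic in $\mathbf{SO}(2n)$. Composition with complex conjugation is an isometry of $\mathbf O(2n)$. It sends $S\in\Lambda_n$ to $v\mapsto S\bar v$, which is the reflection in an $n$-dimensional real subspace. Up to a constant factor in the metric, $\mathbf{Gr}(n,2n)$ is the set of such reflections. Thus $\Lambda_n$ is also totally geodesic in the Grassmannian, and it suffices to work in $\Lambda_n$.

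Use the images $(I,e^{\mathrm iA},e^{\mathrm iB})$, with $A,B$ built as in Section 3.1. In logarithmic coordinates, critical points of the weighted variance again solve (3), and squared distances are a constant multiple of $-\operatorname{tr}\ell(z,y)^2$. Apply the fixed point construction of appendix (a) to each block, with imaginary $t$. It produces critical points in $\Lambda_n$ at distance $O(K^{-1/2})$ from $I$, and for large $K$ these are the means.

Hence each $\Psi_k$ is replaced, up to a common constant, by $-\mathrm i^k\Psi_k$. Only even $k$ occur. Discard the terms of $\lambda$ with odd $k_i$, and use $-(-1)^{k_i/2}c_i$ in place of $c_i$ when choosing the scales. The proof of Theorem 1 then applies unchanged. □

### 3.3 Constant Curvature: $\mathcal M=\mathbf S^n$, $\mathbf H^n$ or $\mathbf R^n$

In constant curvature, one-layer networks jointly control every deeper network, uniformly in the dimension. This follows from classical distance geometry.

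**Proposition 8.** *Each output $o$ of each network has a constant $C_o$, independent of $n$, with the following property. If $X$ and $X'$ each lie in a ball of radius $1/4$ in $\mathbf S^n$, $\mathbf H^n$ or $\mathbf R^n$, then $|o(X)-o(X')|\le C_o\,\Delta_1(X,X')^{1/2}$.*

*Proof.* Write $d_{ij}=d(X_i,X_j)$, and use primes for $X'$. The one-layer network with channels $X_i,X_j$ outputs $d_{ij}/2$, so $|d_{ij}-d_{ij}'|\le2\Delta_1(X,X')$.

An image with $N$ pixels lies in a totally geodesic subspace of dimension less than $N$. Outputs are preserved by totally geodesic isometric embeddings. We may therefore assume $n=N$ and $X_1=X_1'=p$.

In the standard model of $\mathcal M$, let $u_i$ be the orthogonal projection of $X_i-p$ to $T_p\mathcal M$. In the three cases, $\langle u_i,u_j\rangle$ equals

$$\cos d_{ij}-\cos d_{1i}\cos d_{1j},\qquad\cosh d_{1i}\cosh d_{1j}-\cosh d_{ij},\qquad\tfrac12(d_{1i}^2+d_{1j}^2-d_{ij}^2).$$

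So the Gram matrices satisfy $\|G-G'\|\le C_N\Delta_1(X,X')$ in operator norm. By polar decomposition, after applying isometries that fix $p$, the matrices with columns $u_i$ and $u_i'$ are $G^{1/2}$ and $G'^{1/2}$. These differ by at most $\|G-G'\|^{1/2}$ [18, Theorem X.1.1].

On the ball of radius $1/2$ about $p$, squared distances to points of the ball have positive definite Hessians. Means are therefore smooth there, and $o$ is a Lipschitz function of the $u_i$. □

*Take-Home Message.* A gap of $n^{-C}$ against $n^{-cn}$ is impossible in small balls of spheres. It occurs at every depth on the other three families of manifolds named in the introduction of [1].

## 4 Discussion and Conclusion

In this paper, we studied how much a ManifoldNet classifier can distinguish at a given depth. On $\mathrm{SPD}(n)$ with $n$ large, the non-collapse conjectured in [1] holds in a strong form. It separates every pair of adjacent depths, it survives unlimited width, and FC layers can overcome it only with a superexponential Lipschitz constant. Together with Proposition 8, this gives a precise meaning to the contrast between spheres and positive definite matrices drawn in [1].

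The result has several limitations. The separating network comes from a dimension count. We have not estimated the constants, which may be very large, and Theorem 1 says nothing about a particular small size such as $n=3$. It concerns exact means, so the recursive estimator of [1] on a window of $k$ points counts as $k-1$ layers. It does not cover tangent ReLU or G-expansion layers, which give up invariance. Finally, we do not know whether $n^{-cn}$ can be replaced by zero.

In summary, we proved (a) that the invariants visible to $L\ge2$ layers have growth described by a tower of height $L$, (b) a depth hierarchy on three-pixel images of large positive definite matrices, rotations and half-dimensional subspaces, and (c) that no such hierarchy occurs in small balls of constant curvature.

## Appendix

### (a) Proof of Proposition 1

We work with complex matrices and the operator norm. The series $\psi(z,y)-y$ starts at order three and has a convergent scalar majorant. So there is an $r_0\in(0,1/4]$, independent of the matrix size, with the following property. If $r\le r_0$ and $\|y\|\le r$, then on the ball $\|z\|\le2r$ we have $\|\psi(z,y)-y\|\le r$, and $\psi$ is $\frac12$-Lipschitz in $z$.

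For convex weights and $\|y_i\|\le r$, the map $z\mapsto\sum_iw_i\psi(z,y_i)$ is then a contraction of that ball. Its fixed point is a uniform limit of iterates, so it is holomorphic in the $y_i$. If the $y_i$ are real symmetric, so is $z$, and $e^z$ is the wFM of the $e^{y_i}$ by (1).

Start from $(0,tA,tB)$ with complex $t$ and $|t|\le1/R:=2^{-L}r_0$. Every node $y$ has norm at most $r_0$, and the final mean $z$ has norm at most $2r_0$. Hence $\|\ell(z,y)\|\le4r_0\le1$, and $\operatorname{tr}\ell(z,y)^2$ is holomorphic in $t$ and bounded by $\nu$. The Taylor coefficients of the nodes obey the formal recursion (3), so this function has Taylor coefficients $\Psi_k(A,B)$. Cauchy's estimate proves part (a).

For part (b), take $z\in\mathcal F_{L+1}$ and $y\in\mathcal F_L$. Choose a fully connected network of depth $L$ with real weights, whose last layer contains $y$ and the elements averaged to form $z$. The truncation of $\operatorname{tr}\ell(z,y)^2$ is a polynomial in the weights of the network and the weights of the final mean.

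Suppose a linear functional annihilates this truncation whenever all weights are positive and rational. Such weights are Zariski dense among weight vectors with sum one, so the functional annihilates it for all real weights. A final mean with positive rational weights becomes an unweighted mean after repeating channels. This proves part (b). □

### (b) Proof of Proposition 6

Let $T$ be the Chebyshev polynomial of degree $K$, and let the $x_j$ be its roots. Let $Q$ be the polynomial part of the Laurent expansion at infinity of $T(x)\exp(-\sigma x^{-k}/k)$. Writing $(Sf)(x)=(f(x)-f(0))/x$, we have

$$Q=\sum_{i\ge0}\frac{(-\sigma/k)^i}{i!}\,S^{ik}T.$$

For polynomials of degree at most $K$, Markov's inequality gives $\|Sf\|\le\|f'\|\le K^2\|f\|$ in the supremum norm on $[-1,1]$. Hence $\|Q-T\|\le e^{1/2}-1<1$. So $Q$ alternates in sign at the $K+1$ extremal points of $T$, and its $K$ roots $x_j'$ lie in $(-1,1)$.

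The polynomials $Q$ and $T$ have the same leading coefficient, and $Q/T=\exp(-\sigma x^{-k}/k)+O(x^{-K-1})$ at infinity. Taking logarithms gives

$$\sum_{p\ge1}\frac{x^{-p}}p\sum_j\big(x_j'^p-x_j^p\big)=\frac\sigma k\,x^{-k}+O(x^{-K-1}).$$

Comparing coefficients completes the proof. □

## References

[1] R. Chakraborty, J. Bouza, J. H. Manton, and B. C. Vemuri, "ManifoldNet: A deep neural network for manifold-valued data with applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 44, no. 2, 2022.

[2] J. Bouza, C.-H. Yang, D. Vaillancourt, and B. C. Vemuri, "MVC-Net: A convolutional neural network architecture for manifold-valued images with applications," 2020, *arXiv:2003.01234*.

[3] X. Pennec, "Curvature effects on the empirical mean in Riemannian and affine manifolds: A non-asymptotic high concentration expansion in the small-sample regime," 2019, *arXiv:1906.07418*.

[4] A. Oswald and E. Massart, "Expressivity of congruence-based architectures for DNNs on positive-definite matrices," 2026, *arXiv:2606.02490*.

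[5] R. Eldan and O. Shamir, "The power of depth for feedforward neural networks," in *Proc. Conf. Learn. Theory*, 2016.

[6] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. Conf. Learn. Theory*, 2016.

[7] I. Safran, "Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks," 2026, *arXiv:2608.23877*.

[8] C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen, and P. Liò, "On the expressive power of geometric graph neural networks," in *Proc. Int. Conf. Mach. Learn.*, 2023.

[9] M. Pacini, X. Dong, B. Lepri, and G. Santin, "Separation power of equivariant neural networks," in *Proc. Int. Conf. Learn. Representations*, 2025.

[10] V. M. Petrogradsky, "Intermediate growth in Lie algebras and their enveloping algebras," *J. Algebra*, vol. 179, pp. 459–482, 1996.

[11] V. M. Petrogradsky, "Growth of finitely generated polynilpotent Lie algebras and groups, generalized partitions, and functions analytic in the unit circle," *Int. J. Algebra Comput.*, vol. 9, 1999.

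[12] N. Mandache, "Exponential instability in an inverse problem for the Schrödinger equation," *Inverse Problems*, vol. 17, pp. 1435–1444, 2001.

[13] W. Kong and G. Valiant, "Spectrum estimation from samples," *Ann. Statist.*, vol. 45, no. 5, 2017.

[14] M. Moakher, "A differential geometric approach to the geometric mean of symmetric positive-definite matrices," *SIAM J. Matrix Anal. Appl.*, vol. 26, no. 3, pp. 735–747, 2005.

[15] B. Afsari, "Riemannian $L^p$ center of mass: Existence, uniqueness, and convexity," *Proc. Amer. Math. Soc.*, vol. 139, no. 2, pp. 655–673, 2011.

[16] C. Reutenauer, *Free Lie Algebras*. Oxford, U.K.: Oxford Univ. Press, 1993.

[17] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Invent. Math.*, vol. 4, pp. 118–138, 1967.

[18] R. Bhatia, *Matrix Analysis*. New York, NY, USA: Springer, 1997.
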